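\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\spr}{\mathrm{st}_+}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{\bf A Dimension-Free Threshold for Symmetric Nonnegative Matrix Trifactorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The SNT-rank of a symmetric nonnegative matrix $A$ is the least order of $C$ in a factorization $A=BCB^T$ with $B$ nonnegative and $C$ symmetric and nonnegative. Let $A$ be irreducible, with Perron eigenvalue $\lambda_1$ and unit Perron eigenvector $u$. Kokol Bukov\v{s}ek and \v{S}migoc proved that the SNT-rank of $A+\alpha uu^T$ equals its rank for all sufficiently large $\alpha$. We show that $\alpha\geq K\lambda_1/\min_i u_i^2$ suffices, where $K$ is an absolute constant, whatever the order, the rank and the inertia of $A$. Up to the value of $K$, this is best possible for every order $n$ and every rank between $4$ and $n-1$. We also prove a finer bound, which is best possible in the same sense for every list of nonzero non-Perron eigenvalues. Finally, the first bound extends to reducible matrices, and to arbitrary positive vectors in place of $u$.
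\end{abstract}

\end{frontmatter}

\section{Introduction and Notation}

A nonnegative matrix of rank $r$ need not be a product of nonnegative matrices with inner dimension $r$. Such a factorization does exist once the Perron eigenvalue is sufficiently dominant. In this work we determine, up to an absolute constant, how dominant it has to be in the worst case when the factorization is also required to be symmetric.

We write $\mc S_n^+$ for the set of symmetric entry-wise nonnegative $n\times n$ matrices. Inequalities between vectors or matrices are entry-wise. The standard basis vectors are $e_j$, the vector of ones is $e$, and $J$ is a matrix of ones of the appropriate size. The smallest entry of a vector $v$ is $v_{\min}$, and the largest modulus of an entry is $\|v\|_\infty$. We use $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $H$, possibly with no columns, we put
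$$\nu(H):=\sum_j\|He_j\|_\infty .$$
If $M$ is real and symmetric, then $\pi_+(M)$ is the number of its positive eigenvalues, and $\tr_-(M)$ is the sum of the moduli of its negative eigenvalues.

\subsection{SN-Trifactorization}

Following Kokol Bukov\v{s}ek and \v{S}migoc \cite{KS}, we call $A=BCB^T$, with $B\in\R_+^{n\times k}$ and $C\in\mc S_k^+$, an \emph{SN-Trifactorization} of size $k$. The least possible size is the \emph{SNT-rank} $\spr(A)$. If we insist on $C=I$, we obtain the cp-rank $\cp(A)$. We have $\rk(A)\le\spr(A)\le\cp(A)$, and none of these numbers changes under congruence by a positive diagonal matrix. Let
$$\mc E_n:=\{A\in\mc S_n^+;\ \spr(A)=\rk(A)\}.$$
For recent work on the SNT-rank of distance matrices, Kronecker products and graphs, see \cite{CC,KOS} and the references there.

\subsection{Perron perturbations}

Let $n\geq2$, and let $A\in\mc S_n^+$ be irreducible of rank $r$, with Perron eigenvalue $\lambda_1$ and positive unit Perron eigenvector $u$. Write
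\begin{equation}\label{eq:AM}
A=\lambda_1uu^T+M .
\end{equation}
By \cite[Theorem 3.1]{KS}, adding $\alpha uu^T$ with $\alpha\geq0$ does not increase the SNT-rank, and the \emph{threshold}
$$\alpha_0(A):=\inf\{\alpha\geq0;\ A+\alpha uu^T\in\mc E_n\}$$
is finite. The problem of finding $\alpha_0(A)$ is raised there, and upper bounds are computed for one matrix of order $4$. For the cp-rank, perturbations of this kind had been studied by Bomze, Dickinson and Still \cite{BDS}.

The closest quantitative result that we know of is due to Jin \cite{Jin}. For positive semidefinite matrices see also So and Xu \cite[Lemma 2.3]{SX}. In our notation, it says that if $A$ has at most $r/2$ negative eigenvalues, then $A+\alpha uu^T\in\mc E_n$ whenever
\begin{equation}\label{eq:Jin}
\lambda_1+\alpha\geq(r-1)\max_i\frac{|M|_{ii}}{u_i^2},\qquad |M|:=(M^2)^{1/2}.
\end{equation}
In terms of $\lambda_1$ and $u_{\min}$, this gives $\alpha_0(A)\le(r-1)\lambda_1/u_{\min}^2$. We remove both the factor $r-1$ and the restriction on the inertia. The relevant function of the spectrum is the following.

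\begin{definition}
For a real symmetric matrix $M$, let
$$\theta(M):=\max\left\{\|M\|,\ \frac{\tr_-(M)}{\pi_+(M)+1}\right\}.$$
\end{definition}

Our main result, Theorem \ref{thm:main}, states that for an absolute constant $K$,
\begin{equation}\label{eq:main}
\lambda_1+\alpha\geq K\,\frac{\theta(M)}{u_{\min}^2}\quad\Longrightarrow\quad A+\alpha uu^T\in\mc E_n .
\end{equation}
As $\theta(M)\le\lambda_1$, it follows that $\alpha_0(A)\le K\lambda_1/u_{\min}^2$.

The right-hand side of \eqref{eq:Jin} is at least $(r-1)\,\tr|M|$. For doubly stochastic matrices with a fixed proportion of eigenvalues bounded away from zero it therefore has order $n^2$, while \eqref{eq:main} gives order $n$. The gain lies in the order of growth. Our proof gives $K=10^{12}$, which we have not tried to optimise, and for small rank \eqref{eq:Jin} is numerically better when it applies.

\subsection{Overview}

Section \ref{sec:basic} shows that it is enough to split the negative part of $M$ into small pieces, one for each positive eigenvalue. Section \ref{sec:bases} contains an auxiliary result on orthonormal bases, and Section \ref{sec:split} uses it to construct the splitting. In Section \ref{sec:upper} we prove \eqref{eq:main} and treat perturbations by arbitrary positive vectors. Matching lower bounds are given in Section \ref{sec:lower}, and we end with some open questions.

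\section{Basic Observations}\label{sec:basic}

\begin{lemma}\label{lem:theta}
For $A$ and $M$ as in \eqref{eq:AM} and $\alpha\geq0$, we have $\rk(A+\alpha uu^T)=\rk(M)+1$ and $\theta(M)\le\lambda_1$.
\end{lemma}

\begin{proof}
The first claim follows from $Mu=0$. The Perron--Frobenius theorem gives $\|M\|\le\lambda_1$. Since $\tr(A)\geq0$, we also have $\tr_-(M)=\tr_-(A)\le\lambda_1\pi_+(A)=\lambda_1(\pi_+(M)+1)$.
\end{proof}

The next lemma produces an SN-Trifactorization by enclosing a cube in a simplex.

\begin{lemma}\label{lem:simplex}
Let $M=FSF^T$, where $F\in[-1,1]^{n\times d}$ and $S$ is symmetric. Suppose that
$$S\geq-s\mu\mu^T\quad\text{and}\quad Se\le s\mu$$
for some $s\geq0$ and some positive vector $\mu$ with $e^T\mu=1$. Then $M+tJ$ has an SN-Trifactorization of size $d+1$ for every $t\geq9s$.
\end{lemma}

\begin{proof}
Let $Z$ have rows $z_0^T,\dots,z_d^T$, where $z_0=-e$ and $z_j=-e+2e_j/\mu_j$. Put
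$$B_{ij}=\tfrac12\mu_j(1+F_{ij})\quad(1\le j\le d),\qquad B_{i0}=1-\sum_{j=1}^dB_{ij}.$$
Then $B\geq0$, $Be=e$ and $BZ=F$, so $M+tJ=B(ZSZ^T+tJ)B^T$. We have
$$z_j^TSz_k=e^TSe-\frac{2(Se)_j}{\mu_j}-\frac{2(Se)_k}{\mu_k}+\frac{4S_{jk}}{\mu_j\mu_k},$$
where a term is omitted if it involves the index $0$. The four terms are at least $-s$, $-2s$, $-2s$ and $-4s$. Hence $ZSZ^T+tJ\geq0$.
\end{proof}

A single positive term $xx^T$ can absorb a negative term of any rank, without adding to the total number of columns.

\begin{lemma}\label{lem:absorb}
For $b=1,\dots,p$, let $x_b\in\R^n$, let $H_b\in\R^{n\times q_b}$ with $q_b\geq0$, and let $N_b\in[-1,1]^{q_b\times q_b}$ be symmetric. The matrix $M+tJ$ has an SN-Trifactorization of size $\rk(M)+1$ in each of the following cases.
\begin{enumerate}
\item $M=\sum_b(x_bx_b^T-H_bN_bH_b^T)$ has rank $p+\sum_bq_b$, and
$$t\geq18\sum_b\big(2\nu(H_b)+\|x_b\|_\infty\big)^2 .$$
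\item $M=-H_1N_1H_1^T$ has rank $q_1\geq1$, and $t\geq9\nu(H_1)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case let
$$G_b=\begin{pmatrix}H_b& x_b-H_be\end{pmatrix},\qquad C_b=J-(N_b\oplus0).$$
The entries of $C_b$ lie in $[0,2]$, and $\nu(G_b)\le2\nu(H_b)+\|x_b\|_\infty$. From $G_be=x_b$ we get $G_bC_bG_b^T=x_bx_b^T-H_bN_bH_b^T$. Thus $M=GCG^T$ for $G=(G_1\ \cdots\ G_p)$ and $C=C_1\oplus\dots\oplus C_p$. By the assumption on the rank, $G$ has no zero column and $C$ is invertible.

Let $D$ be diagonal with $D_{jj}=\|Ge_j\|_\infty$. Lemma \ref{lem:simplex} applies with
$$F=GD^{-1},\qquad S=DCD\geq0,\qquad s=e^TSe\le2\sum_b\nu(G_b)^2,\qquad \mu=Se/s .$$

In the second case let $D_{jj}=\|H_1e_j\|_\infty>0$. Take $F=H_1D^{-1}$, $S=-DN_1D$, $s=\nu(H_1)^2$ and $\mu=De/\nu(H_1)$. Then $|S_{jk}|\le s\mu_j\mu_k$, and Lemma \ref{lem:simplex} applies again.
\end{proof}

\section{Orthonormal bases with small entries}\label{sec:bases}

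Throughout this section $W\in\R^{n\times d}$ satisfies $\|W\|\le1$. Its rows are $w_i^T$, and $\ell_i:=\|w_i\|^2\le1$. We look for an orthogonal matrix $Q$ such that the entries of $WQ$ are $O(d^{-1/2})$. It will be essential in Section \ref{sec:split} that the bound improves on short rows.

Questions of this type are well known for spaces of polynomials; see \cite{MO}, and the recent solutions of Rudin's problem in \cite{GFR,WZZ}. We prove the form that we need from first principles, using two classical ideas. Freezing the constraints that are nearly violated comes from discrepancy theory \cite{BF,LM}. Mixing basis vectors by Haar matrices goes back to Olevskii \cite{Ol}; see also \cite{OP}.

\begin{lemma}\label{lem:vector}
For every positive semidefinite $\Omega\in\R^{d\times d}$ there is a unit vector $\xi$ with
$$\xi^T\Omega\xi\geq\frac{\tr(\Omega)}{d+1}\quad\text{and}\quad|w_i^T\xi|\le\frac{4\ell_i^{1/4}}{\sqrt d}\ \text{ for all }i.$$
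\end{lemma}

\begin{proof}
Discard the zero rows of $W$, and put $\Psi(z)=\sum_i(w_i^Tz)^4/\ell_i$. For a unit vector $\eta$ we have $\Psi(\eta)\le\|W\eta\|^2\le1$ and $|w_i^T\eta|\le\ell_i^{1/4}$. Let $\omega_1\geq\dots\geq\omega_d$ be the eigenvalues of $\Omega$, and let $E_k$ be spanned by the first $k$ vectors of a corresponding orthonormal eigenbasis. For $t=1,\dots,s:=\lceil d/2\rceil$ we construct $z_t$ such that
\begin{gather*}
\|z_t\|^2=t,\qquad z_t^T\Omega z_t\geq\omega_1+\omega_3+\dots+\omega_{2t-1},\\
\Psi(z_t)\le7t,\qquad|w_i^Tz_t|\le(7^{1/4}+1)\ell_i^{1/4}\ \text{ for all }i.
\end{gather*}

Take for $z_1$ a unit vector in $E_1$. Suppose that $z_t$ is given and $t<s$, so that $2t+1\le d$. The set $\mc I=\{i;\ (w_i^Tz_t)^4>7\ell_i\}$ has at most $t-1$ elements. Let $V$ consist of the vectors in $E_{2t+1}$ orthogonal to $z_t$, to $\Omega z_t$, and to all $w_i$ with $i\in\mc I$. Then $\dim V\geq t$. The positive semidefinite quadratic form
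$$R(\eta)=\sum_i(w_i^Tz_t)^2(w_i^T\eta)^2/\ell_i$$
has trace $\|Wz_t\|^2\le t$, so some unit vector $\eta\in V$ has $R(\eta)\le1$. Now
$$\tfrac12\big(\Psi(z_t+\eta)+\Psi(z_t-\eta)\big)=\Psi(z_t)+6R(\eta)+\Psi(\eta)\le7(t+1).$$
Choose the sign in $z_{t+1}=z_t\pm\eta$ so that $\Psi(z_{t+1})\le7(t+1)$. The first two properties follow from $\eta\in V$. The last one holds because $w_i^Tz_t$ does not change for $i\in\mc I$, and changes by at most $\ell_i^{1/4}$ for $i\notin\mc I$.

Finally let $\xi=z_s/\sqrt s$, and use $z_s^T\Omega z_s\geq\tr(\Omega)/2$, $d\le2s\le d+1$ and $\sqrt2(7^{1/4}+1)<4$.
\end{proof}

We apply Lemma \ref{lem:vector} repeatedly, choosing $\Omega$ so that the projections of the rows onto the remaining subspace all become short.

\begin{lemma}\label{lem:flag}
There is an orthonormal basis $\xi_1,\dots,\xi_d$ of $\R^d$ with
$$|w_i^T\xi_j|\le\frac{6\ell_i^{1/8}}{\sqrt j}\Big(\frac jd\Big)^{1/32}\quad\text{for all }i,j.$$
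\end{lemma}

\begin{proof}
Let $m=2d^{1/4}\geq2$. We choose the vectors in the order $\xi_d,\xi_{d-1},\dots,\xi_1$. Let $P_j$ be the orthogonal projection onto $F_j=\{\xi_{j+1},\dots,\xi_d\}^\perp$, and put
$$\ell_{ij}=\|P_jw_i\|^2,\qquad\mc I_j=\{i;\ \ell_{ij}>d^{-1/4}\},\qquad\Phi_j=\sum_{i\in\mc I_j}\ell_{ij}^m .$$
Apply Lemma \ref{lem:vector} in the $j$-dimensional space $F_j$ to the rows $P_jw_i$ and to $\Omega=\sum_{i\in\mc I_j}\ell_{ij}^{m-1}P_jw_iw_i^TP_j$, which has trace $\Phi_j$. We obtain a unit vector $\xi_j\in F_j$ for which the numbers $\delta_i=(w_i^T\xi_j)^2=\ell_{ij}-\ell_{i,j-1}$ satisfy
\begin{equation}\label{eq:step}
\delta_i\le\frac{16\ell_{ij}^{1/2}}j,\qquad\sum_{i\in\mc I_j}\ell_{ij}^{m-1}\delta_i\geq\frac{\Phi_j}{j+1}.
\end{equation}

Let $j_0=\lceil32\sqrt d\rceil$, and suppose that $j_0\le j\le d$. For $i\in\mc I_j$ we have $\delta_i/\ell_{ij}\le16d^{1/4}/j\le1/m$. Since $(1-x)^m\le1-mx/2$ on $[0,1/m]$ and $\mc I_{j-1}\subseteq\mc I_j$, we get from \eqref{eq:step} and Bernoulli's inequality that
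$$\Phi_{j-1}\le\Big(1-\frac m{2(j+1)}\Big)\Phi_j\le\Big(\frac j{j+1}\Big)^{m/2}\Phi_j .$$
As $\Phi_d\le\|W\|_F^2\le d$, it follows that
$$\Phi_j\le d\Big(\frac{j+1}{d+1}\Big)^{m/2}\le d\Big(\frac{2j}d\Big)^{m/2}.$$
The maximum of $d^{1/m}$ over $d\geq1$ is less than $2.1$. Hence
$$\ell_{ij}\le\max\{d^{-1/4},\Phi_j^{1/m}\}\le3(j/d)^{1/2}\qquad(j_0\le j\le d).$$

For $j<j_0$ we have $\ell_{ij}\le3(j_0/d)^{1/2}\le18d^{-1/4}$. Here the first inequality follows from $\ell_{ij}\le\ell_{ij_0}$ if $j_0\le d$, and from $\ell_{ij}\le1$ otherwise. So $\ell_{ij}\le18(j/d)^{1/4}$ for all $j$. Together with $\ell_{ij}\le\ell_i$ this gives $\ell_{ij}^{1/4}\le(18\ell_i)^{1/8}(j/d)^{1/32}$. The lemma follows from the first inequality in \eqref{eq:step}, as $4\cdot18^{1/8}<6$.
\end{proof}

\begin{proposition}\label{prop:flat}
Let $\kappa=400$. There is an orthogonal matrix $Q\in\R^{d\times d}$ with
$$|(WQ)_{ij}|\le\kappa\,\ell_i^{1/8}/\sqrt d\quad\text{for all }i,j.$$
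\end{proposition}

\begin{proof}
Take the basis from Lemma \ref{lem:flag}, and let $F_j$ be the span of $\xi_1,\dots,\xi_j$. Put
$$d_k=\lfloor d/2^k\rfloor,\qquad a_k=6\sqrt{2/d}\;2^{k/2-k/32},\qquad\beta_k=\sum_{l\geq k}2^{(k-l)/2}a_l .$$
If $d_{k+1}<j\le d_k$, then $d/2^{k+1}<j\le d/2^k$, so $|w_i^T\xi_j|\le a_k\ell_i^{1/8}$.

We show by downward induction on $k$ that $F_{d_k}$ has an orthonormal basis whose elements $\zeta$ satisfy $|w_i^T\zeta|\le\beta_k\ell_i^{1/8}$ for all $i$. There is nothing to prove if $d_k=0$. Given such a basis of $F_{d_{k+1}}$, match its elements with distinct vectors $\xi_j$, $d_{k+1}<j\le d_k$. This is possible since $2d_{k+1}\le d_k$. Replace each matched pair $\zeta,\xi_j$ by $(\xi_j\pm\zeta)/\sqrt2$, and keep the unmatched $\xi_j$, if there is one. This is an orthonormal basis of $F_{d_k}$, and it satisfies the bound because $\beta_k=a_k+\beta_{k+1}/\sqrt2$.

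The basis for $k=0$ gives the columns of $Q$, since $\beta_0\sqrt d=6\sqrt2/(1-2^{-1/32})<400$.
\end{proof}

\section{Splitting the negative part}\label{sec:split}

In this section $p$ and $q$ are positive integers, and $Y\in\R^{n\times q}$, with rows $y_i^T$, satisfies
\begin{equation}\label{eq:Y}
\rk(Y)=q,\qquad\|Y\|\le1,\qquad\|Y\|_F^2\le2p .
\end{equation}
We will split $YY^T$ into $p$ pieces suitable for Lemma \ref{lem:absorb}. Put $m_k=2^kp$, and define the integer $L\geq0$ by
$$(2^L-1)p<q\le(2^{L+1}-1)p .$$
The difficulty is that $q$ may be far larger than $p$. The singular values of $Y$ can then be spread over $L+1$ scales, and we must avoid any loss that grows with $L$. We first modify the spectral decomposition so that every row is concentrated on a few scales.

\begin{lemma}\label{lem:levels}
There are positive numbers $s_0,\dots,s_L$ and an orthogonal decomposition $\R^q=V_0\oplus\dots\oplus V_L$, with orthogonal projections $P_k$, such that:
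\begin{enumerate}
\item $\dim V_k=m_k$ for $k<L$, and $1\le\dim V_L\le m_L$;
\item $\|YP_k\|^2\le s_k$ for all $k$, and $\sum_km_ks_k\le17p$;
\item the numbers $\ell_{ik}:=\|P_ky_i\|^2/s_k$ satisfy $\sum_k\ell_{ik}^{1/8}\le30$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_1\geq\dots\geq\sigma_q>0$ be the eigenvalues of $Y^TY$, with orthonormal eigenvectors $f_1,\dots,f_q$. Put $s_0=1$, and $s_k=\sigma_{\lceil m_k/4\rceil}$ for $1\le k\le L$. Then
$$\sum_{k=0}^Lm_ks_k\le p+8\sum_{k=1}^L\int_{m_k/8}^{m_k/4}\sigma_{\lceil x\rceil}\,dx\le p+8\|Y\|_F^2\le17p .$$
Note that $\|YP_k\|^2\le s_k$ implies $\ell_{ik}\le1$ and $\sum_i\ell_{ik}\le\dim V_k$. For $k=0$ this norm bound holds for any choice of $V_0$.

Let $k<L$, and suppose that $V_j$ has been chosen for $j<k$, with $\|YP_j\|^2\le s_j$. Put
$$\phi_{ik}=\sum_{j<k}2^{(k-j)/2}\ell_{ij}.$$
Then $\sum_i\phi_{ik}\le m_k\sum_{l\geq1}2^{-l/2}<\frac52m_k$, so at most $\lfloor m_k/2\rfloor$ indices $i$ have $\phi_{ik}>5$. We can therefore choose $V_k$ of dimension $m_k$, orthogonal to the earlier spaces, so that $V_0\oplus\dots\oplus V_k$ contains
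$$f_1,\dots,f_{\lceil m_k/2\rceil}\quad\text{and all }y_i\text{ with }\phi_{ik}>5 .$$
The next space is orthogonal to $f_1,\dots,f_{\lceil m_{k+1}/4\rceil}$, so it satisfies $\|YP_{k+1}\|^2\le s_{k+1}$. Let $V_L$ be the orthogonal complement of the sum of the earlier spaces. Items 1 and 2 now hold.

For item 3, fix a nonzero row $y_i$, and let $k$ be the largest index with $\ell_{ik}>0$. If $k\geq1$, then $\phi_{i,k-1}\le5$, since otherwise $y_i$ would lie in $V_0\oplus\dots\oplus V_{k-1}$. Thus $\ell_{ij}\le5\cdot2^{-(k-1-j)/2}$ for $j\le k-2$, and
$$\sum_j\ell_{ij}^{1/8}\le2+\frac{5^{1/8}}{2^{1/16}-1}<30 .$$
\end{proof}

\begin{proposition}\label{prop:split}
If $Y$ satisfies \eqref{eq:Y}, then $YY^T=\sum_{b=1}^pH_bN_bH_b^T$, where the matrices $H_b$ have $q$ columns in total, each $N_b$ is symmetric with entries in $[-1,1]$, and
$$\Big(\sum_{b=1}^p\nu(H_b)^2\Big)^{1/2}\le252\,\kappa .$$
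\end{proposition}

\begin{proof}
We use the notation of Lemma \ref{lem:levels}. Apply Proposition \ref{prop:flat} to the restriction of $Y/\sqrt{s_k}$ to $V_k$. We get an orthonormal basis of $V_k$ whose images $g$ under $Y$ satisfy
\begin{equation}\label{eq:g}
|e_i^Tg|\le\kappa\,\ell_{ik}^{1/8}\sqrt{s_k/\dim V_k}\quad\text{for all }i.
\end{equation}
Call these images the vectors of level $k$. The sum of $gg^T$ over the vectors of all levels is $YY^T$. Divide the vectors into $p$ groups, so that group $b$ has $2^k$ vectors of each level $k<L$, and $n_b\le2^L$ vectors of level $L$.

Fix a group, and consider first its vectors of levels $k<L$. Label those of level $k$ as $g_\tau$, where $\tau\in\{-1,1\}^k$, and write $|\tau|=k$. Let $G=\sum_\tau g_\tau e_\tau^T$ be the matrix with these $2^L-1$ columns. For $\omega\in\{-1,1\}^L$ define the Haar functions
$$\chi_\tau(\omega)=\begin{cases}\omega_{|\tau|+1}&\text{if $\omega$ begins with $\tau$,}\\0&\text{otherwise.}\end{cases}$$
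They are pairwise orthogonal, $\sum_\omega\chi_\tau(\omega)=0$, and $\sum_\omega\chi_\tau(\omega)^2=2^{L-|\tau|}$. For each $\omega$ and each $k<L$, exactly one $\tau$ of length $k$ has $\chi_\tau(\omega)\neq0$. Put $\rho_k=\sqrt{m_ks_k/(17p)}$ and
$$a_\omega=\frac12\sum_\tau\rho_{|\tau|}\chi_\tau(\omega)e_\tau,\qquad h_\omega=2\sum_\tau\frac{2^{|\tau|-L}}{\rho_{|\tau|}}\chi_\tau(\omega)g_\tau .$$
Then $G=\sum_\omega h_\omega a_\omega^T$ and $\sum_\omega h_\omega=0$. So, for any fixed $\omega^*$,
$$G=\sum_{\omega\neq\omega^*}h_\omega(a_\omega-a_{\omega^*})^T .$$
Hence $GG^T=H'N'H'^T$, where $H'$ has the $2^L-1$ columns $h_\omega$, $\omega\neq\omega^*$, and $N'$ is the Gram matrix of the vectors $a_\omega-a_{\omega^*}$. (For $L=0$ these matrices are empty.) Item 2 of Lemma \ref{lem:levels} gives $\|a_\omega\|\le\frac12$, so the entries of $N'$ lie in $[-1,1]$. By \eqref{eq:g} and item 3,
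$$|e_i^Th_\omega|\le2^{1-L}\kappa\sum_{k<L}\frac{2^k}{\rho_k}\sqrt{\frac{s_k}{m_k}}\,\ell_{ik}^{1/8}=2^{1-L}\kappa\sqrt{\frac{17}p}\sum_{k<L}\ell_{ik}^{1/8}\le\frac{60\kappa}{2^L}\sqrt{\frac{17}p}.$$
Therefore $\nu(H')\le60\kappa\sqrt{17/p}$.

Obtain $H_b$ by appending to $H'$ the $n_b$ vectors of level $L$ in the group, and let $N_b=N'\oplus I_{n_b}$. Then $YY^T=\sum_bH_bN_bH_b^T$, with $q$ columns in total. By \eqref{eq:g}, the appended columns add at most $c_b=\kappa n_b\sqrt{s_L/\dim V_L}$ to $\nu(H_b)$. Since $\sum_bn_b=\dim V_L$ and $n_b\le2^L$,
$$\sum_bc_b^2\le\kappa^22^Ls_L=\kappa^2m_Ls_L/p\le17\kappa^2 .$$
The triangle inequality gives $(\sum_b\nu(H_b)^2)^{1/2}\le61\sqrt{17}\,\kappa<252\kappa$.
\end{proof}

\section{Upper bounds for the threshold}\label{sec:upper}

From now on $K=10^{12}$. The first result needs no assumption on the signs of the entries of $M$, and no relation between $M$ and $v$.

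\begin{theorem}\label{thm:core}
Let $M\in\R^{n\times n}$ be symmetric, and let $v$ be a positive vector with $v_{\min}^2\geq K\theta(M)$. Then $M+vv^T\in\mc S_n^+$ and
$$\spr(M+vv^T)\le\rk(M)+1 .$$
If $M$ is positive semidefinite, then also $\cp(M+vv^T)\le\rk(M)+1$.
\end{theorem}

\begin{proof}
We may assume that $M\neq0$. Let $M$ have $p$ positive and $q$ negative eigenvalues. The spectral decomposition gives $M=X_0X_0^T-Y_0Y_0^T$, where $X_0$ has $p$ columns, $Y_0$ has $q$ columns, both have norm at most $\|M\|^{1/2}$, and $\|Y_0\|_F^2=\tr_-(M)$. Let $D=\diag(v)/\sqrt K$, $X=D^{-1}X_0$ and $Y=D^{-1}Y_0$. As $\|D^{-1}\|^2\le1/\theta(M)$, we have
$$\|X\|\le1,\qquad\|Y\|\le1,\qquad\|Y\|_F^2\le p+1 .$$
The matrix $XX^T-YY^T$ has rank $p+q$, and it is enough to factor
$$D^{-1}(M+vv^T)D^{-1}=XX^T-YY^T+KJ .$$

Suppose that $p\geq1$. By Proposition \ref{prop:flat} we may replace $X$ by $XQ$, and assume that its columns satisfy $\|x_b\|_\infty\le\kappa/\sqrt p$. Split $YY^T$ by Proposition \ref{prop:split}; if $q=0$, let all $H_b$ be empty. Then
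$$18\sum_b\big(2\nu(H_b)+\|x_b\|_\infty\big)^2\le18(505\kappa)^2<K,$$
and item 1 of Lemma \ref{lem:absorb} applies. If $p=0$, we use Proposition \ref{prop:split} with $1$ in place of $p$, and then item 2 of Lemma \ref{lem:absorb}.

Finally let $q=0$. Put $w=e/\sqrt p\in\R^p$, $g=Xw$ and $a=\sqrt K\,e\in\R^n$, so that $\|g\|_\infty\le\kappa$. The matrix
$$B=\begin{pmatrix}\dfrac{a-g}{\sqrt2}&\quad X(I-ww^T)+\dfrac{a+g}{\sqrt2}\,w^T\end{pmatrix}$$
has $p+1$ columns and satisfies $BB^T=XX^T+KJ$. Its first column is positive, and its other entries are at least $(\sqrt{K/2}-2\kappa)/\sqrt p>0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\mc S_n^+$ be irreducible, with Perron eigenvalue $\lambda_1$ and positive unit Perron eigenvector $u$. If $\alpha\geq0$ and
$$\lambda_1+\alpha\geq K\,\frac{\theta(A-\lambda_1uu^T)}{u_{\min}^2},$$
then $\spr(A+\alpha uu^T)=\rk(A)$. If $A$ is positive semidefinite, then also $\cp(A+\alpha uu^T)=\rk(A)$. In particular, for every irreducible $A\in\mc S_n^+$,
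$$\alpha_0(A)\le K\,\frac{\lambda_1}{u_{\min}^2}.$$
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:core} to $M=A-\lambda_1uu^T$ and $v=\sqrt{\lambda_1+\alpha}\,u$, and use Lemma \ref{lem:theta}.
\end{proof}

\begin{example}
If $A\in\mc S_n^+$ is irreducible and doubly stochastic, then $\lambda_1=1$ and $uu^T=J/n$. Hence $A+KJ\in\mc E_n$. One fixed number, added to all entries, brings the SNT-rank of every such matrix down to its rank.
\end{example}

Neither irreducibility nor the Perron eigenvector is needed for a bound of this form. The vector $v$ below may lie inside or outside the column space of $A$.

\begin{theorem}\label{thm:anyv}
Let $A\in\mc S_n^+$, and let $v$ be any positive vector. Then $A+\alpha vv^T\in\mc E_n$ for all $\alpha\geq6K\|A\|/v_{\min}^2$.
\end{theorem}

\begin{proof}
We may assume that $A\neq0$. After congruence by the inverse of $\|A\|^{1/2}\diag(v)/v_{\min}$, it suffices to show that $A+tJ\in\mc E_n$ when $\|A\|\le1$ and $t\geq6K$. Put
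$$a=\frac1nAe,\qquad b=\frac1ne^Ta,\qquad w=\frac{te+a}{\sqrt{t+b}},\qquad M=A+tJ-ww^T .$$
The vector $w$ is a multiple of $(A+tJ)e\neq0$, and $Me=0$. So the kernel of $M$ strictly contains the kernel of $A+tJ$, and $\rk(M)+1\le\rk(A+tJ)$.

Since $\|a\|\le n^{-1/2}$ and $0\le b\le1/n$, the difference
$$M-A=\frac{tbJ-tae^T-tea^T-aa^T}{t+b}$$
is a sum of four matrices, each of rank at most $1$ and norm at most $1$. Thus $\|M\|\le5$ and $\tr(M)\geq-4$. It follows that $\tr_-(M)\le5\pi_+(M)+4$, so $\theta(M)\le5$. As $a\geq0$, we have $w_{\min}^2\geq t^2/(t+1)\geq5K$. Theorem \ref{thm:core} now gives $\spr(A+tJ)\le\rk(M)+1$.
\end{proof}

\section{Lower bounds for the threshold}\label{sec:lower}

We first show that, whatever the nonzero non-Perron eigenvalues are, the function $\theta$ in Theorem \ref{thm:main} can be lowered by no more than an absolute constant factor.

\begin{theorem}\label{thm:spectrum}
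Let $\Lambda$ be any invertible real diagonal matrix of order $d$, and let
$$n=2d,\qquad u=\frac e{\sqrt n},\qquad M=\frac12\begin{pmatrix}\Lambda&-\Lambda\\-\Lambda&\Lambda\end{pmatrix}.$$
Then $Mu=0$, and the nonzero eigenvalues of $M$ are those of $\Lambda$. If $M+\lambda uu^T\in\mc E_n$, then
$$\lambda\geq\frac18\cdot\frac{\theta(M)}{u_{\min}^2}.$$
\end{theorem}

\begin{proof}
The first two claims are immediate. Put $t=\lambda/n$, so that $M+tJ\in\mc E_n$. Nonnegativity gives $t\geq\|M\|/2>0$. It remains to prove that $\tr_-(M)\le8t(\pi_+(M)+1)$.

Let $M+tJ=BCB^T$ be an SN-Trifactorization of size $d+1$. Then $C$ is invertible, and the columns of $B$ form a basis of the column space of $M+tJ$. This space consists of the vectors with upper half $ce+x$ and lower half $ce-x$, where $c\in\R$ and $x\in\R^d$. After scaling the columns of $B$, we may assume that
$$B=\begin{pmatrix}J+F\\J-F\end{pmatrix},\qquad F\in[-1,1]^{d\times(d+1)}.$$
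Congruence by $\frac12(I\ \ {-I})$ and by $\frac12(I\ \ I)$ gives $FCF^T=\Lambda/2$ and $e^TCe=t$.

Let $\Delta=\diag(Ce)$, $T=\Delta^{-1/2}C\Delta^{-1/2}$ and $R=F\Delta^{1/2}$. Then $RTR^T=\Lambda/2$, and every row of $R$ has squared norm at most $\tr(\Delta)=t$. The matrix $T$ is similar to the stochastic matrix $\Delta^{-1}C$, so $\|T\|=1$ and $\tr(T)\geq0$. By Sylvester's law of inertia,
\begin{equation}\label{eq:T}
\tr_-(T)\le\pi_+(T)=\pi_+(M)+1 .
\end{equation}

Let $-\sigma_1\le\dots\le-\sigma_q$ be the negative eigenvalues of $\Lambda$, and let $1\le2m-1\le q$. Let $R'$ consist of the rows of $R$ corresponding to $\sigma_1,\dots,\sigma_{2m-1}$. As $\tr(R'R'^T)\le(2m-1)t$, at most $m-1$ eigenvalues of $R'R'^T$ exceed $2t$. So there is an $m$-dimensional space of vectors $y$ for which $z=R'^Ty$ satisfies $\|z\|^2\le2t\|y\|^2$. On this space,
$$z^TTz\le-\frac{\sigma_{2m-1}}2\|y\|^2\le-\frac{\sigma_{2m-1}}{4t}\|z\|^2 .$$
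The first inequality also shows that $y\mapsto z$ is injective. By the Courant--Fischer theorem, the $m$-th smallest eigenvalue of $T$ is at most $-\sigma_{2m-1}/(4t)$. Summing over $m$, we get
$$\tr_-(T)\geq\frac{\sigma_1+\sigma_3+\cdots}{4t}\geq\frac{\tr_-(M)}{8t}.$$
Together with \eqref{eq:T}, this completes the proof.
\end{proof}

\begin{example}
Take $\Lambda=-2I_d$ and
$$A=M+J=\begin{pmatrix}J-I&J+I\\J+I&J-I\end{pmatrix}.$$
For $d=2$ this is, up to permutation, the matrix of \cite[Example 3.1]{KS}. Here $\lambda_1=\theta(M)=n$, so Theorems \ref{thm:main} and \ref{thm:spectrum} give
$$\tfrac18n^2-n\le\alpha_0(A)\le Kn^2 .$$
Since $\|M\|/u_{\min}^2=2n$, the second term in the definition of $\theta$ cannot be omitted.
\end{example}

The bound $\alpha_0(A)\le K\lambda_1/u_{\min}^2$ remains of the right order when $n$, the rank and $u_{\min}$ are all prescribed. We use the matrix
$$G=\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix}$$
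of rank $3$ from \cite{CR} and \cite[Example 2.1]{KS}. The effect of adding a constant to its entries on the nonnegative rank is discussed in \cite{FP}. Inequality \eqref{eq:CHSH} below is the inequality of Clauser, Horne, Shimony and Holt \cite{CHSH}.

\begin{theorem}\label{thm:rank}
Let $4\le r<n$ and $0<\delta\le n^{-1/2}$. There is a positive matrix $A\in\mc S_n^+$ of rank $r$ with $u_{\min}=\delta$ and $\alpha_0(A)\geq\lambda_1/(5\delta^2)$.
\end{theorem}

\begin{proof}
Choose $\gamma\geq\delta$ so that $u=(\delta,\delta,\delta,\delta,\gamma,\dots,\gamma)^T$ is a unit vector. Let
$$A=\Big(\tfrac12G\oplus I_{r-4}\oplus\tfrac1{n-r}J_{n-r}\Big)+\tfrac1{100}uu^T .$$
The direct sum has rank $r$ and fixes $u$. So $A$ is positive of rank $r$, with Perron eigenvector $u$ and $\lambda_1=1.01$.

Suppose that $\alpha\geq0$ and that $A+\alpha uu^T=BCB^T$ is an SN-Trifactorization of size $r$. The columns of $B$ lie in the column space of $A$, so they are orthogonal to its null vector $(1,-1,-1,1,0,\dots,0)^T$. Hence the leading $4\times4$ block
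$$Z=\tfrac12G+tJ,\qquad t=(\alpha+\tfrac1{100})\delta^2,$$
is a sum of matrices $ab^T$, where $a,b\in\R_+^4$ satisfy $a_1+a_4=a_2+a_3$ and $b_1+b_4=b_2+b_3$.

Put $x=e_1-e_4$, $y=e_2-e_3$ and $z=e_1+e_4$. Then $|x^Ta|$ and $|y^Ta|$ are at most $z^Ta$, and likewise for $b$. Therefore
\begin{equation}\label{eq:CHSH}
(x^Ta)(x^Tb+y^Tb)+(y^Ta)(x^Tb-y^Tb)\le2(z^Ta)(z^Tb).
\end{equation}
Summing, we get $x^TZx+2x^TZy-y^TZy\le2z^TZz$, that is, $4\le2(1+4t)$. Thus $t\geq\frac14$, and
$$\alpha\geq\frac1{4\delta^2}-\frac1{100}\geq\frac{\lambda_1}{5\delta^2}.$$
\end{proof}

Combining this with Theorem \ref{thm:main}, we obtain the order of the worst-case threshold.

\begin{corollary}\label{cor:order}
Let $4\le r<n$ and $0<\delta\le n^{-1/2}$. The supremum of $\alpha_0(A)/\lambda_1$ over all irreducible $A\in\mc S_n^+$ with $\rk(A)=r$ and $u_{\min}=\delta$ lies between $\frac15\delta^{-2}$ and $K\delta^{-2}$.
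\end{corollary}

\section{Conclusion and open questions}

We have replaced the existence statement in \cite[Theorem 3.1]{KS} by an explicit bound, valid for every inertia and sharp up to an absolute constant. The following questions remain.

\begin{enumerate}
\item What is the best constant in Theorem \ref{thm:main}? We expect it to be far smaller than the one obtained here.
\item If $r\le2$ or $r=n$, then $\alpha_0(A)=0$ by \cite[Proposition 2.1 and Corollary 2.1]{KS}. Hence rank $3$ is the only case left open by Corollary \ref{cor:order}. What is the order of the worst-case threshold in rank $3$?
\item Theorem \ref{thm:spectrum} prescribes the nonzero non-Perron eigenvalues, and Theorem \ref{thm:rank} prescribes $n$, $r$ and $u_{\min}$. How large can $\alpha_0(A)$ be when the spectrum and the whole Perron eigenvector are prescribed at the same time?
\end{enumerate}

\end{document}
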